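# Efficient estimation of a Hölder regression function at a point is nonlocal, but nearly local

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of a univariate regression function at an interior point, under Gaussian noise and quadratic risk, over a fixed Hölder ball of any smoothness $\beta>0$. Let $h$ be a bandwidth of the classical order $n^{-1/(2\beta+1)}$. We prove that no estimate, linear or not, is asymptotically efficient if it uses a window of width $O(h)$ or a bounded number of linear statistics. We also prove that no affine subfamily of bounded dimension is asymptotically least favourable. Nevertheless, the loss caused by a window of half-width $Ah$ decays faster than every power of $A$: it lies between $\exp(-CA^{2\beta+1})$ and $C\exp(-A^\gamma)$, with an explicit $\gamma>0$. The upper bound also holds for unknown noise distributions with a given variance and a bounded moment of order greater than two.

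**Key words:** asymptotic efficiency, Hölder class, least favourable family, minimax, nonparametric regression.

**AMS Subject Classification:** primary 62G08; secondary 62C20, 62G20.

## 1 Introduction

Sharp minimax constants in nonparametric regression are known for the $L_2$-risk on Sobolev classes (Nussbaum (1985)) and for the uniform norm on Hölder classes (Korostelev (1993)). In both cases a linear estimate is efficient.

For estimation at a point, the best linear estimates were studied by Sacks and Ylvisaker (1978), Ibragimov and Hasminskii (1984), Donoho and Liu (1991) and Donoho (1994). Their quadratic risk is within a factor $1.25$ of the minimax risk. For linear estimates, a one-dimensional subfamily is exactly as hard as the whole class. Sacks and Strawderman (1982) showed, however, that linear minimax estimates can be improved. Recently Young (2026) obtained explicit bounds under a pointwise Hölder condition, which become exact as the dimension of the regressor tends to infinity.

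Our starting point is the paper of Galtchouk and Pergamenshchikov (2004). They observed that the usual route to a sharp bound, the Hájek–Le Cam inequality on a parametric subfamily, is blocked when the Hölder constant is fixed. They therefore replaced the Hölder ball by vicinities defined through an integral condition. On these vicinities, one-parameter families give the sharp lower bound and a kernel estimate attains it.

This leaves open whether the change of class was necessary. On the Hölder ball itself, one might hope for an efficient nonlinear estimate with a bandwidth of the same order, matched by a subfamily with a few more parameters. We show that neither exists, and we bound the loss caused by a finite window. For Gaussian noise, quadratic risk and every $\beta>0$, we prove the following.

1. Estimates using a window of the classical order are inefficient. So are arbitrary functions of a bounded number of linear statistics, whatever their weights (Theorem 3.1).
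2. Let $R_*$ be the minimax constant. In the limiting white noise model, let $U(A)$ be the minimax risk when the *observations* are confined to $[-A,A]$. Let $L(A)$ be the minimax risk when the *signals* are supported there. Then, for $A\ge1$, both $U(A)-R_*$ and $R_*-L(A)$ lie between
$$\exp(-CA^{2\beta+1})\quad\text{and}\quad C\exp(-A^{\gamma})$$
(Theorem 4.1 and Corollary 5.2).
3. No affine subfamily of bounded dimension, even one depending on $n$, has limiting minimax risk $R_*$ (Theorem 6.1).

The principal result is the upper bound in the second statement, and the third statement is deduced from it. This bound contrasts with parametric theory. Confining a normal mean to $[-b,b]$ lowers the minimax risk by about $\pi^2/b^2$ (Levit (1980), Bickel (1981)), whereas here there is no correction of any polynomial order. We do not obtain a closed formula for $R_*$, and the exponents $\gamma$ and $2\beta+1$ do not match.

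The difficulty is that neither the minimax estimate nor the least favourable prior is known, so the proof cannot use their form. It rests on two facts about a thin zone at the edge of the window. First, a very weak additional observation of this zone reduces the problem to one with compactly supported signals. The reduction damps the signal and stretches the axis at the same time, with exponentially small error. Second, the value of the weak observation is at most a constant times the value of the data already available in the zone, again up to an exponentially small error. Together these facts contract the excess risk by a fixed factor across each zone.

Several ingredients have precedents. The rescaling to a limit model follows Donoho and Low (1992), and the existence of the constant $R_*$ is to be expected from it. The truncation in Section 3 is in the spirit of Sacks and Strawderman (1982). Derivatives of the Bayes risk with respect to the signal-to-noise ratio were studied by Guo, Wu, Shamai and Verdú (2011). The final iteration is the hole-filling device of Widman (1971).

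Section 2 introduces the models and risks. Sections 3 and 4 contain the lower and upper bounds. Section 5 returns to regression and allows an unknown noise distribution. Section 6 treats parametric subfamilies. Three auxiliary lemmas are proved in the Appendix.

## 2 Statement of the problem

We observe
$$y_k=S(x_k)+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n, \tag{2.1}$$
and estimate $S(z_0)$ at a fixed $z_0\in(0,1)$. Except in Section 5, the $\xi_k$ are i.i.d. $\mathcal N(0,\sigma^2)$.

Write $\beta=r+\alpha$ with $r\ge0$ an integer and $0<\alpha\le1$. For $f\in C^r(\mathbf R)$ put
$$[f]=\sup_{x\ne y}\frac{|f^{(r)}(x)-f^{(r)}(y)|}{|x-y|^\alpha},\qquad \mathcal F=\{f:[f]\le1\}.$$
Fix $K>0$ and let $h=(\sigma^2/(K^2n))^{1/(2\beta+1)}$. The risk of an estimate $\tilde S_n$ and the minimax risk are
$$\mathcal R_n(\tilde S_n)=(Kh^\beta)^{-2}\sup_{[S]\le K}\mathbf E_S(\tilde S_n-S(z_0))^2,\qquad R_n=\inf_{\tilde S_n}\mathcal R_n(\tilde S_n).$$
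A sequence of estimates is *efficient* if $\mathcal R_n(\tilde S_n)-R_n\to0$. We write $U_n(A)$ for the infimum of $\mathcal R_n$ over estimates that use only the observations with $|x_k-z_0|\le Ah$.

Put $f(x)=S(z_0+hx)/(Kh^\beta)$ and $u_k=(x_k-z_0)/h$. The problem becomes that of estimating $\theta=f(0)$, $f\in\mathcal F$, in the standard Gaussian shift experiment associated with the seminorm
$$\|f\|_n^2=\frac1{nh}\sum_{k=1}^n f(u_k)^2 .$$
For $\mathcal G\subset C^r(\mathbf R)$, let $R_n(\mathcal G)$ be the minimax risk over $\mathcal G$ in this experiment.

The limit model is
$$dY(x)=f(x)\,dx+dW(x),\qquad x\in\mathbf R. \tag{2.2}$$
For $A\ge1$ define
$$U(A)=\inf_T\sup_{f\in\mathcal F}\mathbf E_f(T-\theta)^2,\qquad 
L(A)=\inf_T\sup_{f\in\mathcal F,\ \operatorname{supp}f\subset[-A,A]}\mathbf E_f(T-\theta)^2,$$
where $T$ uses only the observations on $[-A,A]$. By Jensen's inequality, randomization does not lower these risks. In particular, observations outside $[-A,A]$ would not lower $L(A)$. Hence $L$ is nondecreasing, $U$ is nonincreasing, and $0<L(A)\le U(B)$ for all $A,B\ge1$.

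An observation *of precision $s$* is (2.2) with $W$ replaced by $s^{-1/2}W$. The precisions of independent observations add. The letters $C,c$ denote positive constants depending only on $\beta$ and on the exponents chosen in Section 4. We fix a smooth function $\zeta$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Remark 2.1.** The following facts hold in both models.

(a) For $H\ge1$, let $\hat\theta_H$ be the value at $0$ of the least squares polynomial of degree $r$ on $[-H,H]$. By Taylor's formula, for $f\in\mathcal F$ the error $\hat\theta_H-\theta$ is Gaussian, with mean at most $CH^\beta$ in modulus and variance at most $C/H$. In regression this holds for $n\ge n_0(H)$. Thus $U(1)$, and $R_n$ for large $n$, are bounded by a constant $C_0$.

(b) If $T'$ is the projection of $T$ on $[\hat\theta-s,\hat\theta+s]$, then
$$(T'-\theta)^2\le(T-\theta)^2+(|\hat\theta-\theta|-s)_+^2. \tag{2.3}$$

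(c) If $\mathsf M$ is a linear operator of norm at most $1$, an observation of $f$ can be converted into an observation of $\mathsf Mf$. One applies $\mathsf M$ and adds independent Gaussian noise with covariance $I-\mathsf M\mathsf M^*$.

## 3 Lower bounds

**Theorem 3.1.** *Consider model (2.1) with Gaussian noise.*

*(i) For every $A\ge1$ and all sufficiently large $n$,*
$$U_n(A)\ge R_n+\exp(-CA^{2\beta+1}).$$

*(ii) For every $m$ there is $c_m>0$ such that, for all sufficiently large $n$, every estimate that is a measurable function of $m$ linear forms in $y_1,\dots,y_n$ satisfies*
$$\mathcal R_n(\tilde S_n)\ge R_n+c_m.$$
*The linear forms are nonrandom and may depend on $n$.*

**Proof.** We first prove the following claim, with $\delta(J)=\exp(-CJ^{4\beta+2})$.

*Let $J\ge1$ and $n\ge n_0(J)$. Let $T$ depend only on the orthogonal projection $P_V$ of the rescaled data on a subspace $V$. Suppose that some function $g$ satisfies*
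$$g(0)=1,\qquad \|P_Vg\|_n\le J,\qquad [g]\le\delta(J). \tag{3.1}$$
*Then the maximal risk $\mathcal R$ of $T$ is at least $R_n+\delta(J)$.*

We may assume that $\mathcal R\le C_0+1$. Put $s=C_1J^{2\beta}$ with a large constant $C_1$, and put $\epsilon=4s[g]$. Let $[f]\le1-\epsilon$ and $\theta=f(0)$.

The function $f+4sg$ belongs to $\mathcal F$. Under this function the event $\{T-\theta\ge3s\}$ has probability at least $1/2$, by Chebyshev's inequality. The Neyman–Pearson lemma, applied to the projected data, gives
$$\mathbf P_f(T-\theta\ge3s)\ge p:=\Phi(-4sJ)\ge e^{-9s^2J^2},$$
where $\Phi$ is the standard normal distribution function.

Take $H=cs^{1/\beta}$, so that the bias of $\hat\theta_H$ is at most $s/2$. Then
$$\mathbf P_f(|\hat\theta_H-\theta|>s)+\mathbf E_f(|\hat\theta_H-\theta|-s)_+^2\le C\exp(-cs^{2+1/\beta}).$$
Since $s^{1/\beta}=C_1^{1/\beta}J^2$, the right side is at most $p/2$ when $C_1$ is large.

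Let $T'$ be the projection of $T$ on $[\hat\theta_H-s,\hat\theta_H+s]$. On the event $\{T-\theta\ge3s,\ |\hat\theta_H-\theta|\le s\}$, the projection lowers the loss by at least $5s^2$. Using (2.3) off this event, we get
$$\mathbf E_f(T'-\theta)^2\le\mathcal R+p/2-5s^2p/2\le\mathcal R-p.$$
By Remark 2.1(c), the minimax risk over $(1-\epsilon)\mathcal F$ is at least $(1-\epsilon)^2R_n$. Hence $\mathcal R\ge R_n+p-2C_0\epsilon$. This proves the claim if the constant in $\delta(J)$ is large enough.

For (i), let $V$ consist of the vectors supported by the window. Apply the claim with $g\equiv1$ and $J^2=3A$.

For (ii), we have $\dim V\le m$. Put $g_j(x)=\zeta(x/H_j)$ for $1\le j\le m+2$, where $1\le H_1<H_2<\cdots$. Then $\epsilon_j:=[g_j]=[\zeta]H_j^{-\beta}$, and $\|g_j\|_n\le J_j:=C\sqrt{H_j}$ for large $n$. Choose the $H_j$ successively, growing so fast that for every $j$
$$\sum_{i<j}\sqrt{\epsilon_j/\epsilon_i}\,(J_i+1)\le\tfrac12,\qquad 2\sum_{i>j}\sqrt{\epsilon_j\epsilon_i}\le\delta(2J_j+1). \tag{3.2}$$

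The $m+2$ vectors $v_j=(P_Vg_j,1)\in V\times\mathbf R$ satisfy a nontrivial relation $\sum a_iv_i=0$. Let $j$ maximize $|a_i|\sqrt{\epsilon_i}$, and normalize so that $a_j=-1$. Then $|a_i|\le\sqrt{\epsilon_j/\epsilon_i}$ for all $i$.

Put $g=\sum_{i>j}a_ig_i$. By the first inequality in (3.2), the vector $(P_Vg,g(0))$ is within $1/2$ of $v_j$. In particular $g(0)\ge1/2$. By the second inequality, $g/g(0)$ satisfies (3.1) with $J=2J_j+1$. Thus we may take $c_m=\delta(2J_{m+2}+1)$. $\square$

**Remark 3.1.** Part (ii) covers every data-driven selection or aggregation rule based on a fixed number of kernel, local polynomial or linear spline estimates. The proof uses only a wide average whose bias is bounded over the class. On the vicinities of Galtchouk and Pergamenshchikov (2004), such averages have unbounded normalized bias. This is why a kernel estimate can be efficient there.

**Theorem 3.2.** *For all $A,B\ge1$,*
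$$L(A)\le U(B)-\exp(-CA^{2\beta+1}).$$

**Proof.** Let $T$ attain $U(B)$ (Lemma 7.1). Let $f\in\mathcal F$ be supported in $[-A,A]$. Then $|f(0)|\le A^\beta$ and $|f^{(r)}|\le A^\alpha$. Put
$$g(x)=(2A^\beta+1+\sqrt{2C_0})\,\zeta(x/(\Lambda A)),$$
so that $[g]\le C\Lambda^{-\beta}$.

If the constant $\Lambda$ is large, then $f+g\in\mathcal F$. Indeed, $g$ is constant on $[-\Lambda A,\Lambda A]$ and $f$ vanishes outside $[-A,A]$. This settles all pairs of points except those with $|x|\le A$ and $|y|\ge\Lambda A$. For these the Hölder quotient is at most $(\Lambda-1)^{-\alpha}+C\Lambda^{-\beta}$.

By Chebyshev's inequality, $\mathbf P_{f+g}(T\ge A^\beta+1)\ge1/2$. Therefore
$$\mathbf P_f(T\ge A^\beta+1)\ge\Phi(-\|g\|_2)\ge\exp(-CA^{2\beta+1}).$$
Projecting $T$ on $[-A^\beta,A^\beta]$ lowers its risk at $f$ by at least this amount. $\square$

## 4 Upper bound

**Theorem 4.1.** *Let $0<\gamma<\alpha\beta/(2\alpha+2\beta+1)$. Then for all $A\ge1$,*
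$$U(A)-L(A)\le C\exp(-A^\gamma).$$
*In particular, $U$ and $L$ have a common limit $R_*\in(0,\infty)$, which depends only on $\beta$.*

**Proof.** Fix $\gamma'$ with $\gamma<\gamma'<\alpha\beta/(2\alpha+2\beta+1)$. Let $A$ be large, and put
$$N=\lceil A^{\gamma'}\rceil,\qquad \ell=A/N^2.$$
Consider radii $A\le a<b\le2A$ with $b-a=N\ell=A/N$, and the zone $Z=\{a\le|x|\le b\}$. We write $\varkappa$ for any bound of the form $A^Ce^{-N/2}$. We shall prove that, for a constant $\Lambda\ge3$,
$$U(b)-L(2\Lambda A)\le4\,(U(a)-U(b))+\varkappa. \tag{4.1}$$
Let $\mathcal E(s)$ be the experiment in which $f$ is observed with precision $1$ on $[-a,a]$ and with precision $s$ on $Z$.

*Step 1. The value of a weak additional observation.* Fix a finitely supported prior on $\mathcal F$, and let $\mathcal B(s)$ be its Bayes risk in $\mathcal E(s)$. This function is nonincreasing. We show that, for a constant $c_0>0$ and $\eta=c_0/(AN^3)$,
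$$\mathcal B(1)-\mathcal B(1+\eta)\le4\,(\mathcal B(0)-\mathcal B(1))+\varkappa, \tag{4.2}$$
uniformly in the prior.

For $s\ge1/2$, split the observation on $Z$ into independent observations of precisions $1/2$ and $s-1/2$. Let $\mathcal A$ be the $\sigma$-field generated by the first of them and by the data on $[-a,a]$. Apply Lemma 7.2 with precision $1/2$ on each component of $Z$. This gives an $\mathcal A$-measurable function $g_0$ such that $|f-g_0|\le C\sqrt N$ on $Z$, outside an event of probability at most $CAe^{-N}$. Since $Z$ has length $2A/N$, the event
$$\Gamma=\{|\theta-\hat\theta_1|\le C\sqrt N,\ \|f-g_0\|^2_{L_2(Z)}\le CA\}$$
satisfies $\mathbf P(\Gamma^c)\le CAe^{-N}$.

Let $T_s$ be the conditional mean of $\theta$ given the data of $\mathcal E(s)$ and the event $\Gamma$. Where $\Gamma$ has conditional probability zero, put $T_s=\hat\theta_1$. Define $\tilde{\mathcal B}(s)=\mathbf E(T_s-\theta)^2\mathbf 1_\Gamma$. The estimate $T_s$ minimizes this expectation, and $|T_s-\hat\theta_1|\le C\sqrt N$. The Cauchy–Schwarz inequality on $\Gamma^c$ therefore gives
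$$\tilde{\mathcal B}(s)\le\mathcal B(s)\le\tilde{\mathcal B}(s)+\varkappa.$$

Apply Lemma 7.3 to the pair $(\theta-\hat\theta_1,(f-g_0)|_Z)$, conditionally on $\mathcal A$ and $\Gamma$. It yields
$$|\tilde{\mathcal B}^{(N)}(s)|\le CN(C_2A)^N(N!)^2,\qquad s>1/2.$$
Put $\lambda=1/(eC_2AN)$. Let $Q$ be the Taylor polynomial of $\tilde{\mathcal B}$ of degree $N-1$ at the point $1$. On $[1-\lambda,1+\lambda]$ its remainder is at most $CN(C_2AN\lambda)^N=CNe^{-N}$. Thus $|Q-\mathcal B|\le\varkappa$ there, and by monotonicity
$$|Q(s)-\mathcal B(1)|\le\mathcal B(0)-\mathcal B(1)+\varkappa,\qquad 1-\lambda\le s\le1.$$

Let a polynomial of degree at most $N$ be bounded by $1$ on $[1-\lambda,1]$. By the extremal property of Chebyshev polynomials, its modulus at $1+\lambda/N^2$ is at most
$$\cosh\big(N\operatorname{arccosh}(1+2/N^2)\big)\le\cosh2<4.$$
This proves (4.2) with $\eta=\lambda/N^2$.

*Step 2. Damping and stretching.* Steps 2 and 3 show that
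$$\text{the minimax risk over }\mathcal F\text{ in }\mathcal E(1+\eta)\text{ is at most }L(2\Lambda A)+\varkappa. \tag{4.3}$$

Split the data into an observation $Y$ of precision $1$ on $[-b,b]$ and an independent observation of precision $\eta$ on $Z$. Apply Lemma 7.2 to the latter, on each component of $Z$. We obtain a function $g$ with $[g]\le1$ on each component. Outside an event of probability at most $CAe^{-N}$, the difference $D=f-g$ satisfies
$$|D^{(j)}|\le C\rho^{\beta-j}\ \text{ on }Z,\quad 0\le j\le r,\qquad\text{where }\rho=(N/\eta)^{1/(2\beta+1)}. \tag{4.4}$$
We have $\rho=C(AN^4)^{1/(2\beta+1)}$, so the choice of $\gamma'$ gives
$$\rho^\alpha=o(A^\alpha/N^2),\qquad\text{and hence}\qquad\rho=o(\ell). \tag{4.5}$$

Fix smooth nondecreasing functions $\chi$ and $\Theta$ such that

- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$;
- $\Theta(u)=u$ on $[0,1/2]$ and $\Theta=1$ on $[1,\infty)$.

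With $t=(|x|-a)/\ell$, define
$$\phi(x)=\chi(t)\Theta(e^{t-N}),\qquad \bar\phi(x)=\min(1,e^{t-N}),\qquad \tau(x)=\int_0^x(1-\phi(u))\,du.$$
Then $\phi=0$ for $|x|\le a+\ell$ and $\phi=1$ for $|x|\ge b$. The function $\log\bar\phi$ is $1/\ell$-Lipschitz, and
$$\phi\ge\bar\phi/2-e^{2-N},\qquad|\phi^{(j)}|\le C\bar\phi\,\ell^{-j},\quad0\le j\le r+1. \tag{4.6}$$
The map $\tau$ is odd and nondecreasing. It is the identity on $[-a-\ell,a+\ell]$, and it sends $[a,\infty)$ into $[a,b]$.

On each half-line of $\{|x|\ge a\}$, let $G$ be the function that equals $g$ for $a\le|x|\le a+\ell$ and satisfies $G^{(r)}=g^{(r)}\circ\tau$. Define
$$\tilde f=f\ \text{ on }[-a,a],\qquad \tilde f=G+\tau'\cdot(D\circ\tau)\ \text{ for }|x|\ge a.$$
Thus $\tilde f=f$ on $[-a-\ell,a+\ell]$. We claim that (4.4) implies
$$[\tilde f]\le1+Ce^{-N}. \tag{4.7}$$

For $|x|\ge a$ the chain rule gives
$$\tilde f^{(r)}=f^{(r)}\circ\tau+\sum_{j=0}^rP_j\cdot(D^{(j)}\circ\tau),\qquad P_r=(\tau')^{r+1}-1\in[-1,0]. \tag{4.8}$$
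For $j<r$, the coefficient $P_j$ is a linear combination of products of $j+1$ derivatives of $\tau$ whose orders sum to $r+1$. Each such product contains a derivative of order at least two. By (4.6), for all $j\le r$,
$$|P_j|\le C\bar\phi\,\ell^{j-r},\qquad|P_j'|\le C\bar\phi\,\ell^{j-r-1}. \tag{4.9}$$
On $[-a,a]$, formula (4.8) holds with the sum omitted.

The derivative $\tilde f^{(r)}$ is constant on each half-line of $\{|x|\ge b\}$. It therefore suffices to consider $|x|\le|y|$ with $a+\ell\le|y|\le b$. Put $d=|x-y|\le4A$. By (4.6),
$$|\tau(x)-\tau(y)|\le d+Ce^{-N}d-c\bar\phi(y)\min(d,\ell).$$
The concavity of $u\mapsto u^\alpha$ then gives
$$|\tau(x)-\tau(y)|^\alpha\le(1+Ce^{-N})d^\alpha-c\bar\phi(y)\,d^{\alpha-1}\min(d,\ell). \tag{4.10}$$
We show that the negative term in (4.10) absorbs the effect of the sum in (4.8).

Suppose first that $d>\ell$. By (4.4) and (4.9), the sum in (4.8) is at most $C\bar\phi(y)\rho^\alpha$ in modulus at both $x$ and $y$. The term subtracted in (4.10) is at least
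$$c\bar\phi(y)A^{\alpha-1}\ell=c\bar\phi(y)A^\alpha/N^2.$$
This dominates by (4.5).

Suppose now that $d\le\ell$. Then $x$ and $y$ lie in the same component of $Z$. There, $f^{(r)}+P_r(y)D^{(r)}$ is a convex combination of $f^{(r)}$ and $g^{(r)}$. Its increment between $\tau(x)$ and $\tau(y)$ is therefore at most $|\tau(x)-\tau(y)|^\alpha$. By (4.4) and (4.9), the rest of $\tilde f^{(r)}(y)-\tilde f^{(r)}(x)$ is bounded by
$$C\bar\phi(y)\Big\{\frac d\ell\sum_{j\le r}\ell^{j-r}\rho^{\beta-j}+\min\Big(1,\frac d\rho\Big)\sum_{j<r}\ell^{j-r}\rho^{\beta-j}\Big\}\le C\bar\phi(y)\Big(\frac\rho\ell\Big)^\alpha d^\alpha.$$
The first sum comes from the increments of the $P_j$, and the second from those of $D^{(j)}\circ\tau$ with $j<r$. The term subtracted in (4.10) is $c\bar\phi(y)d^\alpha$, which again dominates by (4.5). This proves (4.7).

*Step 3. Reduction to compact support.* Define $\mathsf M:L_2[-b,b]\to L_2(\mathbf R)$ by $\mathsf Mf=\tau'\cdot(f\circ\tau)$. Since $0\le\tau'\le1$,
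$$\|\mathsf Mf\|_2^2\le\int\tau'(x)f(\tau(x))^2dx\le\|f\|^2_{L_2[-b,b]}.$$
The function $\tilde f-\mathsf Mf$ depends only on $g$, and $\mathsf Mf$ vanishes outside $[-b,b]$. On $[b,\infty)$, therefore, $\tilde f$ equals a polynomial $p$ of degree at most $r$ that depends only on $g$. Put
$$F(x)=\zeta(x/(\Lambda A))\,(\tilde f(x)-p(x)).$$
Then $F$ is supported in $[-2\Lambda A,2\Lambda A]$ and $F(0)=\theta-p(0)$. Moreover, $F-\mathsf Mf$ depends only on $g$.

Assume (4.4). By (4.7), we have $|(\tilde f-p)^{(r)}|\le CA^\alpha$ everywhere. On $(-\infty,-b]$, the function $\tilde f-p$ is a polynomial of degree at most $r$ whose $j$th derivative is bounded by $CA^\alpha|x|^{r-j}$. Hence, with $C$ independent of $\Lambda$,
$$|F^{(r)}|\le CA^\alpha\ \text{ on }\mathbf R,\qquad|F^{(r+1)}|\le CA^\alpha/(\Lambda A)\ \text{ on }(-\infty,-b).$$
The Hölder quotient of $F^{(r)}$ is thus at most $C\Lambda^{-\alpha}$ for two points of $(-\infty,-b]$. It is at most $C(\Lambda-2)^{-\alpha}$ when $x\le-\Lambda A$ and $y\ge-b$. On $[-\Lambda A,\infty)$ we have $F=\tilde f-p$. Taking for $\Lambda$ a large constant, we obtain $[F]\le\mu:=1+Ce^{-N}$.

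By Remark 2.1(c), we can produce from $(Y,g)$ data that, conditionally on $g$, form an observation of $F/\mu$ with precision $1$. Apply to these data an estimate attaining $L(2\Lambda A)$, multiply by $\mu$, and add $p(0)$. Finally, project the result on $[\hat\theta_1-C\sqrt N,\hat\theta_1+C\sqrt N]$.

If (4.4) holds, the conditional risk is at most $\mu^2L(2\Lambda A)+Ce^{-N}$, by (2.3). Otherwise it is at most $CN$. This proves (4.3).

*Step 4. Iteration.* By Lemma 7.1, there are finitely supported priors with $\mathcal B(1)$ arbitrarily close to $U(b)$. Every prior satisfies $\mathcal B(0)\le U(a)$ and, by (4.3), $\mathcal B(1+\eta)\le L(2\Lambda A)+\varkappa$. Thus (4.2) implies (4.1).

Put $\delta_j=U(A+jA/N)-L(2\Lambda A)$. Inequality (4.1) says that $5\delta_{j+1}\le4\delta_j+\varkappa$ for $0\le j<N$. Consequently
$$U(2\Lambda A)-L(2\Lambda A)\le\delta_N\le C_0(4/5)^N+\varkappa.$$
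Since $N\ge A^{\gamma'}$ and $\gamma'>\gamma$, the theorem follows. $\square$

## 5 Regression with an unknown noise distribution

Fix $\epsilon,M>0$. Let $\mathcal P_{\epsilon,M}$ be the set of distributions with mean zero, variance $\sigma^2$ and absolute moment of order $2+\epsilon$ at most $M$. Following Galtchouk and Pergamenshchikov (2004), let $\mathcal R_n^*$ be the supremum of $\mathcal R_n$ over i.i.d. noises with distribution in $\mathcal P_{\epsilon,M}$.

**Theorem 5.1.** *(i) For every $A\ge1$ and $\delta>0$, there are estimates $\hat S_n$ such that*
$$\limsup_{n\to\infty}\mathcal R_n^*(\hat S_n)\le U(A)+\delta.$$
*They depend on a fixed number of linear forms in the observations with $|x_k-z_0|\le Ah$.*

*(ii) For Gaussian noise, $U_n(A)\to U(A)$ for every $A\ge1$, and $R_n\to R_*$.*

**Proof.** Let $T_A$ be the equivariant minimax estimate of Lemma 7.1. Let $Z_0,Z_1,\dots$ be the coefficients of the observation (2.2) in the orthonormal Legendre basis of $L_2[-A,A]$. The difference $T_A-\hat\theta_A$ is invariant under polynomial shifts of degree at most $r$. Hence it is almost surely a function of $(Z_j)_{j>r}$.

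Truncate this function at a high level. By (2.3), the maximal risk increases by at most $\delta/2$. Next approximate the truncated function, in $\mathbf P_0$-probability, by continuous functions $\psi(Z_{r+1},\dots,Z_m)$ with the same bound. The mean of $(Z_j)_{j>r}$ is bounded in $\ell_2$ uniformly over $\mathcal F$. The approximation therefore holds in $\mathbf P_f$-probability, uniformly in $f$. We obtain an estimate
$$\hat\theta_A+\psi(Z_{r+1},\dots,Z_m)$$
with maximal risk at most $U(A)+\delta$.

In regression, use the same formula with the polynomials that are orthonormal for $\|\cdot\|_n$ restricted to $[-A,A]$. Those of degree at most $m$ converge uniformly to the Legendre polynomials. The vector $(\hat\theta_A-\theta,Z_{r+1},\dots,Z_m)$ does not change when a polynomial of degree at most $r$ is added to $f$. We may therefore assume that the Taylor polynomial of $f$ at $0$ vanishes.

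Such functions form a compact subset of $C[-A,A]$, so the mean of the vector converges uniformly in $f$. By Lyapunov's theorem, its centred part converges to the corresponding Gaussian vector along every sequence of distributions in $\mathcal P_{\epsilon,M}$. Its moments of order $2+\epsilon$ are bounded, by the Marcinkiewicz–Zygmund inequality. Thus the risks converge uniformly, which proves (i). Taking $M$ large, we also get $\limsup U_n(A)\le U(A)$ for Gaussian noise.

For a finitely supported prior and Gaussian noise, the Bayes risk depends continuously on the Gram matrix of the signals. On a fixed window, the discrete Gram matrix converges to the one in $L_2$. Lemma 7.1 now gives
$$\liminf U_n(A)\ge U(A),\qquad \liminf R_n\ge L(A).$$
Since $R_n\le U_n(A)$, part (ii) follows from Theorem 4.1. $\square$

**Corollary 5.2.** *For $\gamma$ as in Theorem 4.1 and all $A\ge1$,*
$$e^{-CA^{2\beta+1}}\le U(A)-R_*\le Ce^{-A^\gamma},\qquad e^{-CA^{2\beta+1}}\le R_*-L(A)\le Ce^{-A^\gamma}.$$

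**Proof.** The upper bounds follow from Theorem 4.1. For the lower bounds, let $n\to\infty$ in Theorem 3.1(i) and $B\to\infty$ in Theorem 3.2. $\square$

**Remark 5.1.** For small $\delta$, the smallest window with limiting excess risk at most $\delta$ has half-width between $c\,h(\log1/\delta)^{1/(2\beta+1)}$ and $C\,h(\log1/\delta)^{1/\gamma}$. If $\mathcal P_{\epsilon,M}$ contains $\mathcal N(0,\sigma^2)$, then $R_*$ is also the minimax constant for $\mathcal R_n^*$. In that case the bounds on the window and both inefficiency statements of Theorem 3.1 apply to this risk too.

**Remark 5.2.** Consider the white noise model $dY=S\,dx+\sigma n^{-1/2}dW$ on $[0,1]$. For large $n$, its normalized minimax risk lies between $U(1/h)$ and $U(\min(z_0,1-z_0)/h)$. It is therefore strictly larger than $R_*$, but the difference tends to zero faster than every power of $1/n$.

## 6 Parametric subfamilies

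**Theorem 6.1.** *Consider model (2.1) with Gaussian noise. For every $m$ there is $c_m'>0$ such that every sequence of affine spaces of functions $\mathcal L_n$ of dimension at most $m$ satisfies*
$$\limsup_{n\to\infty}R_n(\mathcal F\cap\mathcal L_n)\le R_*-c_m'.$$

**Proof.** Suppose not. Then there are such spaces with $R_n(\mathcal F\cap\mathcal L_n)\ge R_*-o(1)$ along a subsequence. We pass to further subsequences without mention.

*Step 1. Removal of the unbounded directions.* Choose $f_n\in\mathcal F\cap\mathcal L_n$, and let $V_n$ be the span of $(\mathcal F\cap\mathcal L_n)-f_n$. We may assume that its dimension is constant. By John's theorem, there is a Euclidean seminorm $q_n$ on $V_n$ with $q_n\le[\,\cdot\,]\le\sqrt m\,q_n$. For $n>r$ the form $\|\cdot\|_n^2+q_n^2$ is positive definite. Choose a basis $(e_{i,n})$ that is orthonormal for this form and orthogonal for each of its two terms.

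The Taylor polynomials of the $e_{i,n}$ at $0$ have bounded discrete norm on $[-1,1]$, and hence bounded coefficients. By the Arzelà–Ascoli theorem, $e_{i,n}\to e_i$ locally uniformly, with $\|e_i\|_2\le1$. We may also assume that $q_n(e_{i,n})\to0$ for $i$ in a set $I$, and that it is bounded away from zero for $i\notin I$.

For $i\in I$, the limit $e_i$ is a polynomial in $L_2(\mathbf R)$, so $e_i=0$. If $f=f_n+\sum t_ie_{i,n}\in\mathcal F$, then $\sum t_i^2q_n(e_{i,n})^2\le4$. Hence $|t_i|\le t_*$ for $i\notin I$, with $t_*$ independent of $n$.

The coordinates of the data along the $e_{i,n}$ are independent and sufficient. For $i\in I$, the $i$th coordinate gives an integer-valued estimate $\hat t_i$ of $t_i$ with bounded mean squared error. Put
$$f^\flat=f+\sum_{i\in I}(\hat t_i-t_i)e_{i,n}.$$
Uniformly in $f$, we have $\mathbf E(f^\flat(0)-f(0))^2\to0$ and $\mathbf P([f^\flat]>1+\epsilon_n)\to0$ for some $\epsilon_n\to0$.

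For an integer vector $t=(t_i)_{i\in I}$, let $\mathcal G_n(t)$ consist of the functions $f_n+\sum t_ie_{i,n}$ that lie in $(1+\epsilon_n)\mathcal F$ and have $|t_i|\le t_*$ for $i\notin I$. Given $\hat t$, apply a minimax estimate for $\mathcal G_n(\hat t)$, based on the coordinates outside $I$. It can be confined to an interval of bounded length that contains $f^\flat(0)$. If the family is empty, use any point of that interval. It follows that
$$R_n(\mathcal F\cap\mathcal L_n)\le\sup_tR_n(\mathcal G_n(t))+o(1).$$

*Step 2. A limiting prior.* By Step 1 and Lemma 7.1, there are priors with Bayes risk at least $R_*-o(1)$, supported by functions
$$f_n^*+\sum_{i\notin I}s_ie_{i,n}\in(1+\epsilon_n)\mathcal F,\qquad|s_i|\le2t_*,\qquad[f_n^*]\le1+\epsilon_n.$$
After subtracting a known polynomial, we may assume that $f_n^*\to f^*$ locally uniformly. We may also assume that the laws of $(s_i)$ converge weakly. The limit defines a prior $\Pi$ on $\mathcal F\cap(f^*+V)$, where $V=\operatorname{span}(e_i)\subset L_2(\mathbf R)$. Under $\Pi$, both $\theta$ and $\|f-f^*\|_2$ are bounded.

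The Bayes estimate for $\Pi$ on a window $[-A,A]$ is a bounded continuous function of finitely many linear statistics. Apply it to the discrete versions of these statistics. Its average risk under the $n$th prior converges to the Bayes risk of $\Pi$ on the window, which is therefore at least $R_*$. By martingale convergence, the Bayes risk of $\Pi$ on the whole line is also at least $R_*$.

The Bayes estimate on the whole line has the form $T=\psi(X)$, where $X$ is the projection of $dY-f^*dx$ on $V$. The function $\psi$ is bounded and smooth, and $X$ has a positive density on $V$.

*Step 3. Contradiction.* Let $T_A$ be the equivariant estimate of Lemma 7.1. By the orthogonality property of the posterior mean and Theorem 4.1,
$$\mathbf E_\Pi(T_A-T)^2\le U(A)-R_*=o(1/A).$$
Thus $T_A-T=o_P(A^{-1/2})$ as $A\to\infty$.

Add the drift $A^{-1/2}\mathbf 1_{[-A,A]}$ to the observation. Its squared norm is $2$, so an event of probability $p$ has probability at most $e\sqrt p$ for the shifted data. Hence $T_A-T=o_P(A^{-1/2})$ for the shifted data as well. The shift increases $T_A$ by exactly $A^{-1/2}$. Therefore
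$$\psi(X+w_A)-\psi(X)=A^{-1/2}(1+o_P(1)), \tag{6.1}$$
where $w_A$ is the projection of the drift on $V$. The drift tends to zero weakly in $L_2$, so $w_A\to0$.

Let $V_0=\{u\in V:\partial_u\psi\equiv0\}$. In (6.1) we may replace $w_A$ by its projection on $V_0^\perp$, which must be nonzero for large $A$. Along a sequence of values of $A$, the vector $w_A/|w_A|$ converges to a unit vector $u\in V_0^\perp$.

Divide (6.1) by $|w_A|$. The left side tends to $\partial_u\psi(X)$, while the right side is a nonrandom number times $1+o_P(1)$. Hence $\partial_u\psi$ is constant. Since $\psi$ is bounded, this constant is zero. Then $u\in V_0$, a contradiction. $\square$

## 7 Appendix

The first lemma collects standard forms of the minimax and Hunt–Stein theorems.

**Lemma 7.1.** *Consider estimation of a real parameter under quadratic loss, in a family of mutually equivalent laws. If the minimax risk is finite, it is attained and equals the supremum of the Bayes risks of finitely supported priors.*

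*Moreover, $U(A)$ is attained by an estimate $T_A$ that is equivariant: adding to the data a polynomial drift $p$ of degree at most $r$ increases $T_A$ by $p(0)$ almost surely.*

**Proof.** Let $\bar B$ be the supremum of the Bayes risks, and fix a law $P_0$ in the family. For each parameter $f$ and $\delta>0$, consider the set of $T\in L_2(P_0)$ whose risk at $f$ is at most $\bar B+\delta$. These sets are convex, and they are closed by Fatou's lemma. Those corresponding to $P_0$ are bounded. By the minimax theorem for finite parameter sets, any finitely many of them intersect. Weak compactness proves the first assertion.

If $T$ attains $U(A)$, so does $T^p=T(dY+p\,dx)-p(0)$. Let $T_j$ be the average of $T^p$ over the polynomials with coefficients in $[-j,j]^{r+1}$. Then $T_j$ is minimax, and $\|T_j^q-T_j\|_{L_2(\mathbf P_0)}=O(1/j)$ for each fixed polynomial $q$ of degree at most $r$. By Mazur's lemma, suitable convex combinations of the tails of $(T_j)$ converge in $L_2(\mathbf P_0)$, and hence in probability under every $\mathbf P_f$. The limit is minimax and equivariant. $\square$

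**Lemma 7.2.** *Let $N\ge1$, $s>0$ and $\rho=(N/s)^{1/(2\beta+1)}$. Suppose that $f\in\mathcal F$ is observed with precision $s$ on a compact interval $I$ of length $|I|\ge\rho$. There is an estimate $g$ with values in $\mathcal F$ such that, with probability at least $1-C(|I|/\rho)e^{-N}$,*
$$|(f-g)^{(j)}|\le C\rho^{\beta-j}\ \text{ on }I,\qquad0\le j\le r.$$

**Proof.** Split $I$ into cells with lengths in $[\rho,2\rho]$. On each cell, compute the coefficients of the data in an orthonormal basis of the polynomials of degree at most $r$. With the stated probability, all of them are within $\sqrt{2N/s}$ of the coefficients of $f$.

Take a countable subset of $\mathcal F$ that is dense for uniform convergence on $I$. Let $g$ be its first element whose coefficients are all within $2\sqrt{2N/s}$ of the observed ones. If there is none, let $g=0$.

On the above event, the polynomial projection of $f-g$ on each cell is bounded by $C\sqrt{N/(s\rho)}=C\rho^\beta$. Since $[f-g]\le2$, the Taylor polynomial of $f-g$ at any point of the cell differs from $f-g$ by at most $C\rho^\beta$ on the cell. That Taylor polynomial is therefore bounded by $C\rho^\beta$ on the cell. The assertion follows from the equivalence of norms on polynomials of degree at most $r$. $\square$

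**Lemma 7.3.** *Let the pair $(\vartheta,X)$ take finitely many values. Suppose that $|\vartheta|\le B$, and that $X$ lies in a Hilbert space with $\|X\|^2\le E$. Let $v(s)$ be the Bayes quadratic risk for $\vartheta$ when $X$ is observed in white noise with precision $s$. Then*
$$|v^{(k)}(s)|\le2B^2(8E)^k(k!)^2,\qquad k\ge0,\quad s>0.$$

**Proof.** We may assume that the space is finite-dimensional. Realize the observations as the process $sX+W_s$. Let $\pi_s(\omega)$ be the posterior probability of a value $\omega=(\vartheta,x)$, and let $\bar x_s$ be the posterior mean of $X$. The filtering equation (Liptser and Shiryaev (2001), Ch. 9) reads
$$d\pi_s(\omega)=\pi_s(\omega)\,\langle x-\bar x_s,d\bar W_s\rangle,$$
where $\bar W$ is the innovation Brownian motion.

For a function $F$ of $m$ such values, let $\langle F\rangle_s$ be its average over $m$ independent draws from $\pi_s$. Itô's formula gives
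$$\frac d{ds}\mathbf E\langle F\rangle_s=\mathbf E\Big\langle F\sum_{i<j\le m}\langle x^i-x^{m+1},\,x^j-x^{m+2}\rangle\Big\rangle_s.$$
Here the two occurrences of $\bar x_s$ have been replaced by two additional draws. Thus each differentiation adds two draws and multiplies the bound on $|F|$ by at most $2m^2E$.

Finally, $v(s)=\mathbf E\langle(\vartheta^1-\vartheta^2)^2/2\rangle_s$. Applying the formula with $m=2,4,\dots,2k$ proves the lemma. $\square$
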